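# The Corridor in Three-Body Scattering: A Second Proper Setting and a Sharp Variance Ceiling

Claude

*Autonomous unpublished manuscript*

## Abstract

Three-Body Scattering Modeling (TBSM) trains one-step generators using a tracking weight $\rho$ and a repulsion weight $\lambda$. Its objective is proper at $\lambda=1$. However, its best ImageNet model uses $(\rho,\lambda)=(0.9,0.9)$, and its text-to-image model uses $(1,0)$, which has no repulsion. We study what an optimal tracker teaches the generator throughout this design map.

Exactly one setting with $\lambda<1$ is proper, namely $(1,0)$: for smooth, positive, rapidly decaying data densities, the data law is its only rest point with full support. In high dimension this guarantee is fragile, because the tracker can infer where its query lies on the fake-to-real corridor. For concentrated generators and concentrated non-Gaussian data, any fixed initial variance deficit drives the generator to or below an explicit fraction $\kappa_\star(\rho,\lambda)$ of the data variance. The fraction is sharp and does not depend on the data. It is about $0.84$ at $(0.9,0.9)$ and $0.453$ at $(1,0)$.

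## 1 Introduction

In TBSM (Sun et al., 2026), a generated sample is pulled toward a real sample and pushed away from a second generated sample. The push has weight $\lambda$. A tracker regresses the resulting vector, and its prediction supplies a fraction $\rho$ of the generator's update.

At $\lambda=1$, the mean update is the Wasserstein gradient of the energy distance. At $\lambda<1$, the tracker is queried at a random point of the *corridor*, the segment from the generated sample to the real one. Sun et al. bound the effect of the corridor as a perturbation of $\lambda=1$. They also show that the untracked objective at $\lambda=0$ is minimized on the geometric medians. Neither result describes the setting $(1,0)$, with which they fine-tune a 20B-parameter model.

> **Problem 1.** *Can conditioning on the corridor replace repulsion, and how much of the data's variance does it preserve?*

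The answer depends on whether the tracker can tell which end of a segment is real. If the two laws agree, it cannot, and opposite bearings cancel. In high dimension a small mismatch is enough to reveal the orientation. The cancellation then disappears, and the remaining field contracts the generator.

Our contributions are:

**(a) A classification of proper settings.** They are the edge $\lambda=1$ and the corner $(1,0)$ (Theorem 1). The main step is to prove that averaging along corridors is injective.

**(b) A variance ceiling.** We compute the high-dimensional variance drift and deduce a ceiling for stationary generators and for training paths (Theorems 2 and 3). Neither law needs to be Gaussian or to have independent coordinates.

**(c) Sharpness.** An exact solution of the population flow reaches the ceiling from an arbitrarily small translate of the data. Stationary points of a realizable affine model also attain it (Theorem 4).

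Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Methodology

### 2.1 The Oracle-Tracked Field

**Scattering event.** Let $P$ and $Q$ be the generated and real laws on $\mathbb R^d$, where $d\ge2$. Both have finite first moments. Put $a=1-\lambda$, and draw $x,x'\sim P$, $y\sim Q$ and $\alpha\sim\mathcal U(0,a)$ independently, with $\alpha=0$ if $a=0$. Write $b(v)=v/|v|$ and $b(0)=0$. The scattering vector and the tracker query are
$$
W=b(y-x)-\lambda\,b(x'-x),\qquad z=(1-\alpha)x+\alpha y .
$$

**Mean update.** The optimal tracker and the mean generator update in Algorithm 2 of Sun et al. are
$$
m(z)=\mathbb E[W\mid z],\qquad u(x)=\mathbb E\big[(1-\rho)W+\rho\,m(z)\mid x\big].\tag{1}
$$
The tracker is not given $\alpha$. We call $P$ a *rest point* if $u=0$ holds $P$-almost everywhere. The *population flow* is $\partial_tP_t+\nabla\cdot(P_tu_t)=0$, where $u_t$ is computed from $(P_t,Q)$.

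### 2.2 Proper Settings

Call $Q$ *regular* if it has a strictly positive Schwartz density. Any bounded data law becomes regular after adding an arbitrarily small amount of Gaussian noise.

> **Theorem 1 (Classification of proper settings).** Let $d\ge2$.
>
> (i) Suppose $\lambda=1$ or $(\rho,\lambda)=(1,0)$. If $Q$ is regular and $P$ has support $\mathbb R^d$, then $P$ is a rest point if and only if $P=Q$.
>
> (ii) At every other $(\rho,\lambda)\in[0,1]^2$, the law $P=Q=\mathcal N(0,I_d)$ is not a rest point.

At $(1,0)$ it is not enough to show that $m=0$ implies $P=Q$. The generator receives only averages of $m$ along segments, so we must also exclude a nonzero tracker whose averages all vanish.

### 2.3 Reading the Corridor Position

**Formal scope.** The field (1) is equivariant under translations and dilations, so we normalize $\mathbb Ey=0$ and $\mathbb E|y|^2=d$. Define
$$
\bar x=\mathbb Ex,\qquad x^\circ=x-\bar x,\qquad \kappa=\frac{\mathbb E|x^\circ|^2}{d},\qquad \delta=\frac{|\bar x|}{\sqrt d}.
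$$
Thus $\kappa$ is the ratio of generated variance to real variance.

We call $(P,Q)$ *$L$-admissible* if $\kappa\ge1/L$, $\delta\le L$, and both laws satisfy the Poincaré inequality $\operatorname{Var}f\le L\,\mathbb E|\nabla f|^2$. This implies $\kappa\le L$. Any $\sqrt L$-Lipschitz generator with standard Gaussian input satisfies the Poincaré inequality.

Positive constants $c,C,d_0$, and those in $O(\cdot)$, may depend on $\rho,\lambda,L$ and on the parameters $n,\varepsilon$ below. They do not depend on $d$, $P$ or $Q$.

**Cumulant mismatch.** Let $\operatorname{cum}_n$ denote the $n$th cumulant. For $n\ge3$, set
$$
\gamma_n(Q)=\frac1d\sum_i|\operatorname{cum}_n(y_i)|,\qquad
J_n=|1-\kappa|\,\gamma_n(Q)+\frac1d\sum_i|\operatorname{cum}_n(x_i)-\operatorname{cum}_n(y_i)| .
$$
Any orthonormal basis may be used. The quantity $\gamma_n(Q)$ measures non-Gaussianity of the data. If it is positive, a variance mismatch alone makes $J_n$ positive.

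We measure the error in recovering $\alpha$ from the query by
$$
\omega=\inf_{\hat\alpha:\mathbb R^d\to[0,a]}\big(\mathbb E|\hat\alpha(z)-\alpha|^4\big)^{1/4}.
$$

> **Proposition 1 (The query reveals its position).** Let $\lambda<1$ and let $(P,Q)$ be $L$-admissible. For $n\ge3$ with $J_n>0$,
> $$\omega\le C\,(d^{1/6}J_n)^{-1/(4n)} .$$
> If $a\le\kappa/(1+\kappa)$, then $\omega\le Cd^{-1/4}$ with no condition on cumulants.

### 2.4 Variance Drift and the Ceiling

**Drift.** Put $\Gamma=d^{-1/2}\,\mathbb E[u(x)\cdot x^\circ]$. A *training path* is a family $(P_t)_{t\ge0}$ whose mean and variance are absolutely continuous in $t$ and satisfy
$$
\frac{d\bar x}{dt}=\mathbb Eu,\qquad \frac{d\kappa}{dt}=\frac{2\Gamma}{\sqrt d}.\tag{2}
$$
Population flows are training paths. So are the laws of a generator $\bar x+\sigma T(\xi)$ whose body is normalized by $\mathbb ET=0$ and $\mathbb E|T|^2=1$, when the bias $\bar x$ and gain $\sigma$ follow the frozen-target gradient flow. The weights inside $T$ may evolve by any rule.

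Call $P$ *balanced* if $\mathbb Eu=0$ and $\Gamma=0$. Every rest point is balanced. So is every stationary point of a generator with trainable output bias and gain.

**Scalar coefficients.** Write $s^2=(1-\alpha)^2\kappa+\alpha^2$ and
$$
A=\mathbb E\frac{\alpha(1-\alpha)}{s^2},\qquad
B=\mathbb E\frac{(1-\alpha)^2\kappa}{s^2},\qquad
h=\lambda\sqrt{\frac{1+\kappa+\delta^2}{2\kappa}}-1,
$$
$$
G(\kappa,\delta)=h+\frac{\rho A}{1-\rho+\rho B}.\tag{3}
$$
Let $\Pi=\mathbb E[\,\cdot\mid z]$, and let $w=(\alpha x^\circ-(1-\alpha)\kappa y)/s^2$. Given $\alpha$, the vector $\alpha w$ is the residual of the best prediction of $x^\circ$ by a scalar multiple of the centered query.

> **Theorem 2 (Variance drift).** For $\lambda<1$ and $L$-admissible $(P,Q)$,
> $$
> \sqrt{1+\kappa+\delta^2}\;\Gamma=\kappa(1-\rho+\rho B)\,G(\kappa,\delta)-\rho N+O(\omega+d^{-1/2}),\tag{4}
> $$
> where $N=d^{-1}\,\mathbb E\big[\alpha\,(1-(1+h)\alpha)\,|\Pi w|^2\big]$.

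Up to the error term, the shapes of $P$ and $Q$ enter only through $N$. When $G\le0$ we have $h\le0$ and hence $N\ge0$. In that range, anything the tracker learns beyond the scalar prediction adds contraction.

For $\lambda<1$ and $(\rho,\lambda)\ne(0,0)$, Lemma 2 shows that $G(\cdot,0)$ has a unique zero $\kappa_\star=\kappa_\star(\rho,\lambda)$, and that
$$
\kappa_-:=\frac{\lambda^2}{2-\lambda^2}\le\kappa_\star<1 .
$$

> **Theorem 3 (Variance ceiling).** Fix $\lambda<1$ with $(\rho,\lambda)\ne(0,0)$. Fix $L$, $n\ge3$ and $0<\varepsilon<\frac12\min(\kappa_\star,1-\kappa_\star)$. The following hold for $d\ge d_0$.
>
> (i) If $(P,Q)$ is $L$-admissible and $P$ is balanced, then
> $$\kappa_--\varepsilon\le\kappa\le\kappa_\star+\varepsilon\qquad\text{or}\qquad J_n\le Cd^{-1/6}.$$
> For $\lambda\ge3/4$, the bound $\kappa\le\kappa_\star+\varepsilon$ holds without exception.
>
> (ii) Let $(P_t)$ be a training path that stays $L$-admissible and has $|\bar x_0|\le L$. Suppose either that $\lambda\ge3/4$, or that $\gamma_n(Q)\ge\varepsilon$ and $\kappa_0\le1-\varepsilon$. Then, for all $t\ge0$,
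> $$\kappa_t\le\max\big\{\kappa_\star+\varepsilon,\ \kappa_0-ct/\sqrt d\big\}.$$

The second alternative in (i) is needed, since $P=Q$ is a rest point at $(1,0)$. When $\gamma_n(Q)\ge\varepsilon$, it forces $|1-\kappa|=O(d^{-1/6})$. The time scale $\sqrt d$ in (ii) is the natural one, since $|u|\le2$ and samples have norm of order $\sqrt d$.

## 3 The Design Map in High Dimension

### 3.1 Reference Configurations

| $(\rho,\lambda)$ | Configuration | Proper? | Floor $\kappa_-$ | Ceiling $\kappa_\star$ |
|---|---|---|---|---|
| $(0,0.9)$ | untracked reweighting | no | $0.68$ | $0.68$ |
| $(0.9,0.9)$ | best ImageNet setting | no | $0.68$ | $0.84$ |
| $(1,0)$ | text-to-image setting | yes | $0$ | $0.453$ |

*Table 1. Rounded values of the bounds in Theorem 3.*

**Near the energy-distance edge.** Expanding (3) gives
$$
\kappa_\star=1-(4-2\rho)(1-\lambda)+O\big((1-\lambda)^2\big),
$$
with an absolute implied constant. To first order, full tracking recovers at most half of the variance lost by weakening repulsion.

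**At the fake-to-real corner.** The ceiling $\kappa_\star(1,0)=0.453\ldots$ is the unique positive solution of
$$
\pi\sqrt\kappa-\log\kappa=2(1+\kappa).\tag{5}
$$
Under the hypotheses of Theorem 3(ii), a generator that starts with $99\%$ of the data variance ends with less than $46\%$.

### 3.2 Examples Attaining the Ceiling

> **Theorem 4 (Sharpness).** Fix $(\rho,\lambda)$ and $\varepsilon$ as in Theorem 3.
>
> (i) Let $d\ge d_0$, let $e$ be a unit vector, and let $Q$ be uniform on the sphere of radius $\sqrt d$ in $e^\perp$. For every $H_0\in(0,1]$, the population flow started from the translate of $Q$ by $H_0e$ has a global solution with $|\kappa_t-\kappa_\star|\le\varepsilon$ for all $t\ge C\sqrt d$. The constants do not depend on $H_0$.
>
> (ii) There is an even, positive Schwartz density $q$ on $\mathbb R$, with unit variance, nonzero fourth cumulant and Poincaré constant at most $3$, such that the following holds. For $Q=q^{\otimes d}$ and all large $d$, the affine generator $\bar x+M\xi$, $\xi\sim Q$, has a stationary point $\bar x=0$, $M=\sqrt\kappa\,I$ with $|\kappa-\kappa_\star|\le\varepsilon$.

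Part (i) requires no assumption along the trajectory. In part (ii), the data law is regular and the generator can represent it exactly.

## 4 Discussion

The ceiling at $(1,0)$ comes from the accuracy of the tracker. To see this, take $\bar x=0$ and restrict the tracker to scalar multiples of $z$. The fitted coefficient has the sign of $\mathbb E[W\cdot z]$, and so does the variance drift. By (8) below,
$$
\mathbb E[W\cdot z]=\frac{\sqrt d\,(1-\kappa)}{2\sqrt{1+\kappa}}+O(1).
$$
This crude tracker therefore moves the variance toward the correct value, while the optimal one need not. Reducing the tracker's regression error can make the generator worse.

## 5 Limitations

First, we analyze exact bearings, an optimal tracker and mean updates. We do not know how closely trained trackers approach this regime.

Second, Theorem 3(ii) assumes concentration along the path. An architecture can enforce this, and it holds in Theorem 4(i), but we do not prove that every population flow preserves it.

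Third, the experiments of Sun et al. use normalized features, in which the output gain is not a free parameter. Table 1 is therefore not a measurement or a direct prediction for those models.

Finally, Theorem 1 needs a support condition, since a point mass at the geometric median of a regular law is a rest point. We also leave open the local stability of a regular data law within the set $J_n\le Cd^{-1/6}$.

## 6 Conclusion

At the corner $(1,0)$, corridor conditioning replaces repulsion well enough to identify the data law. In high dimension it does not in general preserve the data variance. Once the tracker can read the corridor position, the retained fraction is asymptotically at most $\kappa_\star(\rho,\lambda)$, and this bound is attained.

## A Related Work and Positioning

### A.1 Vanishing Interpolation Fields

Wang et al. (2026) prove that the flow-matching velocity at time $1/2$ vanishes exactly when the endpoint laws agree. Shlenskii et al. (2026) extend this to randomly flipped interpolations and train a generator on the squared norm of the field. They also point out the orientation bias of unflipped, time-conditioned fields.

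The symmetry that makes $Q$ a rest point in Theorem 1 is the one used in those papers. Their criteria concern vanishing of the field itself. Theorem 1 assumes only that its corridor averages vanish. Theorems 2–4 show that an orientation bias returns even when the time is hidden, and they determine its size.

### A.2 Time-Blind Regression

Recovery of the noise level from a high-dimensional sample has been used to explain why time conditioning can be dropped (Q. Sun et al., 2025; Sahraee-Ardakan et al., 2026; Helbling et al., 2026). We take that idea from this literature, where one endpoint is Gaussian noise. In Proposition 1 both endpoints are arbitrary concentrated laws. The norm of the query then leaves two candidate positions, which we separate using a higher cumulant.

### A.3 Reweighted Energies and Their Flows

De Bortoli et al. (2025, Proposition 4.1) obtain the factor $\kappa_-$ when fitting an isotropic Gaussian by a Gaussian under the reweighted energy score. It is the case $\rho=0$ of our ceiling. Convergence results and obstructions for energy-distance flows (Chizat et al., 2026; Rosenzweig et al., 2026) concern $\lambda=1$, where there is no corridor. We know of no earlier characterization of rest points or variance for $\rho>0$ and $\lambda<1$.

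### A.4 Classical Ingredients

The Markov chain $x\mapsto(1-\alpha)x+\alpha y$, and the use of Cauchy transforms for its stationary law, come from the theory of Dirichlet means (Feigin and Tweedie, 1989; Cifarelli and Regazzini, 1990). The sign of $N$ reflects the familiar fact that Gaussian laws maximize estimation error at fixed second moments.

## B Derivations and Proofs

### B.1 Injectivity of Corridor Averaging

For bounded Borel $g$, define
$$
Kg(x)=\int_0^1\mathbb E\,g\big((1-\alpha)x+\alpha y\big)\,d\alpha .
$$

> **Lemma 1.** If $Q$ is regular, then $Kg$ is continuous, and $Kg\equiv0$ implies $g=0$ Lebesgue-almost everywhere.

We use the half-line Paley–Wiener theorem (Gripenberg et al., 1990, Chapter 2, Theorem 4.1). Let $\mathbf 1$ denote the unit mass at $0$, and let $\mathcal L$ denote the Laplace transform. If $k\in L^1[0,\infty)$ and $1+\mathcal Lk(\zeta)\ne0$ for all $\operatorname{Re}\zeta\ge0$, then $\mathbf 1+k$ has a convolution inverse in $\mathbf 1+L^1[0,\infty)$.

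*Proof.* For each $\alpha>0$, the integrand defining $Kg$ is a rescaled convolution of a bounded function with an integrable one. It is therefore continuous, and dominated convergence gives continuity of $Kg$.

*Inversion on each ray.* For a unit vector $\theta$ and $r\ge0$, put $\varphi_\theta(r)=\mathbb Ee^{ir\theta\cdot y}$ and $k_\theta=\varphi_\theta+\varphi_\theta'$. Since $\varphi_\theta(0)=1$,
$$
1+\mathcal Lk_\theta(\zeta)=(1+\zeta)\,\mathcal L\varphi_\theta(\zeta).
$$
For $\operatorname{Re}\zeta>0$, the number $\mathcal L\varphi_\theta(\zeta)=\mathbb E(\zeta-i\theta\cdot y)^{-1}$ has positive real part. For $\zeta=it$, Fourier inversion shows that its real part is $\pi$ times the density of $\theta\cdot y$ at $t$, which is also positive. Hence $\mathbf 1+k_\theta$ has an inverse $S_\theta$.

*Decay and smoothness.* Consider the Banach convolution algebras
$$
\mathcal A_j=\mathbb C\mathbf 1\oplus L^1\big([0,\infty),(1+r)^jdr\big),\qquad j\ge0.
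$$
Multiplication by $r$ is a derivation for convolution of locally finite measures on $[0,\infty)$. Thus
$$
rS_\theta=-S_\theta*S_\theta*(rk_\theta).
$$
Since $k_\theta$ decays rapidly, induction gives $S_\theta\in\mathcal A_j$ for every $j$. The map $\theta\mapsto k_\theta$ is smooth into each $\mathcal A_j$, because the density of $Q$ is Schwartz. Inversion in a Banach algebra is smooth, so $\theta\mapsto S_\theta$ is also smooth into each $\mathcal A_j$.

*The adjoint equation.* Write $\hat\psi(\xi)=\int e^{i\xi\cdot x}\psi(x)\,dx$, and take any $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Define
$$
F_\theta(r)=(1+\partial_r)\big(r\hat\psi(r\theta)\big),\qquad Z_\theta=S_\theta*F_\theta .
$$
The function $Z_\theta(r)$ vanishes for small $r$, uniformly in $\theta$. It is smooth in $(r,\theta)$, and all its derivatives decay rapidly, since $r$-derivatives can be placed on $F_\theta$. Therefore $Z_\theta(r)=\hat\nu(r\theta)$ for a Schwartz function $\nu$.

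The difference $Y(r)=(\varphi_\theta*Z_\theta)(r)-r\hat\psi(r\theta)$ satisfies
$$
Y+Y'=(\mathbf 1+k_\theta)*Z_\theta-F_\theta=0,\qquad Y(0)=0.
$$
So $Y=0$, which says that
$$
\int_0^1\hat\nu\big((1-\alpha)r\theta\big)\,\varphi_\theta(\alpha r)\,d\alpha=\hat\psi(r\theta).
$$
The left side is the Fourier transform of the image of $\nu(x)\,dx\,Q(dy)\,d\alpha$ under $(x,y,\alpha)\mapsto z$. Hence $\int g\psi=\int(Kg)\,\nu$.

If $Kg\equiv0$, it follows that the distribution $\hat g$ is supported at the origin. Then $g$ agrees almost everywhere with a bounded polynomial, that is, a constant. Since $K1=1$, the constant is zero. ∎

### B.2 Proof of Theorem 1

**The corner $(1,0)$.** If $P=Q$, the map $(x,y,\alpha)\mapsto(y,x,1-\alpha)$ preserves the joint law, fixes $z$ and reverses $W$. Thus $m=0$ and $u=0$.

Conversely, suppose that $u=Km$ vanishes $P$-almost everywhere. By continuity and full support it vanishes everywhere. Lemma 1 gives $m=0$ Lebesgue-almost everywhere. Since $z$ has a density, $m(z)=0$ almost surely. For $f\in C_c^1(\mathbb R^d)$, integration over $\alpha$ now gives
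$$
0=\mathbb E[\nabla f(z)\cdot W]=\mathbb E\frac{f(y)-f(x)}{|y-x|}.\tag{6}
$$

Put $U_Q=|\cdot|^{-1}*Q$ and $U_P=|\cdot|^{-1}*P$. Since $d\ge2$, the function $U_Q$ is bounded and positive. Equation (6) says that the finite measures $U_QP$ and $U_PQ$ coincide. Hence $P=\phi Q$ with $\phi=U_P/U_Q$, and (6) extends to bounded Borel $f$. Take $f=\arctan\phi$ and symmetrize in $x,y$:
$$
\iint\frac{(\phi(x)-\phi(y))\,(\arctan\phi(x)-\arctan\phi(y))}{|x-y|}\,Q(dx)Q(dy)=0 .
$$
The integrand is positive whenever $\phi(x)\ne\phi(y)$. Thus $\phi$ is constant $Q$-almost everywhere, and $P=Q$.

**The edge $\lambda=1$.** This case is classical. Here $z=x$ and $u(v)=\mathbb Eb(y-v)-\mathbb Eb(x'-v)$, which vanishes if $P=Q$.

This function is continuous away from the atoms of $P$. At a rest point with full support it vanishes on a dense set, and therefore Lebesgue-almost everywhere. The Lipschitz function $v\mapsto\mathbb E|v-y|-\mathbb E|v-x'|$ has gradient $-u$, so it is constant. Its integral against $P-Q$ is the squared energy distance, which is thus zero. Hence $P=Q$ (Székely and Rizzo, 2013).

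**All other settings.** Let $P=Q=\mathcal N(0,I_d)$. If $\lambda=0$, then $m=0$ by the symmetry above. Consequently $u(x)=-(1-\rho)b(x)+o(1)$ as $|x|\to\infty$, and $Q$ is not a rest point for $\rho<1$.

Let $0<\lambda<1$. Given $z$, the density of $\alpha$ on $[0,a]$ is proportional to $s^{-d}e^{-|z|^2/(2s^2)}$. Because $a<1$, the function $s^2=(1-\alpha)^2+\alpha^2$ has its unique maximum at $0$. So this conditional law concentrates at $0$ as $|z|\to\infty$.

Given $(z,\alpha)$, the vectors $x$ and $y$ have means $(1-\alpha)z/s^2$ and $\alpha z/s^2$, and covariances at most $I_d$. It follows that $(x-z)/|z|$, $y/|z|$ and $x'/|z|$ tend to zero in conditional probability. Therefore $m(z)=-(1-\lambda)b(z)+o(1)$. Dominated convergence in (1) gives $u(x)=-(1-\lambda)b(x)+o(1)$, so $Q$ is not a rest point. ∎

### B.3 Proof of Proposition 1

We use three standard facts about the Poincaré inequality (Bakry et al., 2014, Chapter 4). It passes to product measures with the same constant. It bounds every moment of a centered $1$-Lipschitz function in terms of $L$. Multiplying a density by a function with values in $[c_1,c_2]$ increases the constant by at most the factor $c_2/c_1$.

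Write $z^\circ=(1-\alpha)x^\circ+\alpha y$. Given $\alpha$, this vector is centered and has Poincaré constant at most $L$.

**A moment estimator.** Define
$$
\Phi(v)=d^{-1/2}(v_i^k)_{1\le i\le d,\,1\le k\le n},\qquad \mathcal M(\alpha)=\mathbb E[\Phi(z^\circ)\mid\alpha].
$$
The curve $\mathcal M$ is polynomial of degree at most $n$. Its span therefore has dimension at most $n+1$. Let $\mathcal P$ be the orthogonal projection onto that span. For a unit vector $\ell=(\ell_{ik})$,
$$
\operatorname{Var}\big(\ell\cdot\Phi(z^\circ)\mid\alpha\big)
\le\frac Ld\sum_i\mathbb E\Big[\Big(\sum_kk\ell_{ik}(z_i^\circ)^{k-1}\Big)^2\Bigm|\alpha\Big]\le\frac Cd .
$$
Thus $\mathbb E|\mathcal P\Phi(z^\circ)-\mathcal M(\alpha)|^2\le C/d$.

The vector $z^\circ$ is not observed. Choose a unit vector $e$ with $\bar x\in\mathbb Re$, and use instead
$$
z^\perp=z-(z\cdot e)e=z^\circ-(z^\circ\cdot e)e .
$$
The mean value theorem and Hölder's inequality give
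$$
\mathbb E|\Phi(z^\perp)-\Phi(z^\circ)|^2\le \frac Cd\sum_ie_i^2=\frac Cd.
$$
Let $\hat\alpha$ be the smallest minimizer over $[0,a]$ of $|\mathcal P\Phi(z^\perp)-\mathcal M(\cdot)|$, and set $X=|\mathcal M(\hat\alpha)-\mathcal M(\alpha)|$. The triangle inequality gives $\mathbb EX^2\le C/d$.

**Two candidate positions.** The average second moment of the coordinates of $z^\circ$ is $s^2=(1+\kappa)\alpha^2-2\kappa\alpha+\kappa$. With $r=2\kappa/(1+\kappa)$, the Cauchy–Schwarz inequality gives
$$
|\hat\alpha-\alpha|\,|\hat\alpha+\alpha-r|\le X.\tag{7}
$$
If $a\le r/2$, the second factor is at least the first. Then $\omega^4\le\mathbb EX^2\le C/d$, which proves the second assertion.

**Excluding the reflected position.** For signs $\varsigma_i\in\{\pm1\}$, put
$$
c_P=\frac1d\sum_i\varsigma_i\operatorname{cum}_n(x_i),\qquad c_Q=\frac1d\sum_i\varsigma_i\operatorname{cum}_n(y_i).
$$
The corresponding average for $z^\circ$ given $\alpha$ is $p(\alpha)=c_P(1-\alpha)^n+c_Q\alpha^n$. Cumulants are polynomials in the moments, and the moments are bounded. Hence $|p(\hat\alpha)-p(\alpha)|\le CX$.

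Let $R(\alpha)=p(\alpha)-p(r-\alpha)$, and let $\|R\|$ be the largest absolute value of its coefficients. We claim that the signs can be chosen so that $\|R\|\ge cJ_n$.

For $j\le n$, the coefficient of $\alpha^{n-j}$ in $(\alpha-t)^n$ is $(-1)^j\binom njt^j$. So for every polynomial $f$ of degree at most $3$, there is a linear functional $\Lambda_f$ of norm at most $C\|f\|$ with $\Lambda_f[(\alpha-t)^n]=f(t)$ for all $t$. Applying it to $R$ gives
$$
\Lambda_fR=c_Qf(0)-c_Pf(r-1)+(-1)^n\big(c_Pf(1)-c_Qf(r)\big).
$$
The choices $f(t)=(t-1)(t-r)(t-r+1)$ and $f(t)=(t-1)(t-r)$ yield, respectively,
$$
\frac{r(1-\kappa)}{1+\kappa}\,c_Q\qquad\text{and}\qquad\frac{2(\kappa c_Q-c_P)}{1+\kappa}.
$$
Since $\kappa\in[1/L,L]$, we obtain $|1-\kappa||c_Q|+|c_P-c_Q|\le C\|R\|$. Choose the signs to realize the larger of the two terms in $J_n$. The left side is then at least $J_n/2$, which proves the claim.

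**Conclusion.** Set $\tau=d^{-1/3}$, so that $\Pr(X>\tau)\le Cd^{-1/3}$. Suppose $X\le\tau$ and $|\hat\alpha-\alpha|>\sqrt\tau$. Then (7) gives $|\hat\alpha-(r-\alpha)|\le\sqrt\tau$, and hence $|R(\alpha)|\le C\sqrt\tau$.

By Remez's inequality, the set $\{t\in[0,1]:|R(t)|\le\eta\}$ has measure at most $C(\eta/\|R\|)^{1/n}$. Therefore
$$
\omega^4\le\tau^2+Cd^{-1/3}+C\,(d^{1/6}J_n)^{-1/n}.
$$
Since $J_n\le C$, the last term dominates. ∎

### B.4 Proof of Theorem 2

Write $\langle U,V\rangle=\mathbb E[U\cdot V]$ and $\|V\|_p=(\mathbb E|V|^p)^{1/p}$. Since $\Pi$ is self-adjoint,
$$
\sqrt d\,\Gamma=(1-\rho)\langle W,x^\circ\rangle+\rho\langle W,\Pi x^\circ\rangle .
$$

**Linearizing the bearings.** Let $\Delta$ be $y-x$ or $x'-x$, and put $D=\|\Delta\|_2$. Then
$$
\Big\|b(\Delta)-\frac\Delta D\Big\|_2^2\le\frac{\mathbb E(|\Delta|-D)^2}{D^2}\le\frac{2\operatorname{Var}|\Delta|}{D^2}\le\frac{4L}{D^2}.\tag{8}
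$$
The two values of $D$ are $D_1=\sqrt{d(1+\kappa+\delta^2)}$ and $D_2=\sqrt{2\kappa d}$. Note that $1+h=\lambda D_1/D_2$. With $V=y+hx^\circ$, we obtain
$$
W=D_1^{-1}\big(V-\bar x-(1+h)(x'-\bar x)\big)+O_{L^2}(d^{-1/2}).
$$
Both $\bar x$ and $x'-\bar x$ are orthogonal to $x^\circ$ and to $\Pi x^\circ$. Also $\langle V,x^\circ\rangle=h\kappa d$. Therefore
$$
\sqrt{1+\kappa+\delta^2}\;\Gamma=(1-\rho)h\kappa+\frac\rho d\langle\Pi V,\Pi x^\circ\rangle+O(d^{-1/2}).\tag{9}
$$

**Splitting off the scalar prediction.** Direct calculation gives
$$
x^\circ=f_1z^\circ+\alpha w,\qquad V=f_2z^\circ-(1-(1+h)\alpha)\,w,
$$
where
$$
f_1=\frac{(1-\alpha)\kappa}{s^2},\qquad f_2=\frac{\alpha+h(1-\alpha)\kappa}{s^2}.
$$
Moreover,
$$
\mathbb E[|z^\circ|^2\mid\alpha]=ds^2,\qquad\mathbb E[z^\circ\cdot w\mid\alpha]=0,\qquad\mathbb E[|w|^2\mid\alpha]=\frac{d\kappa}{s^2}.\tag{10}
$$
Since $s^2\ge\kappa/(1+\kappa)$, all these coefficients are uniformly bounded and Lipschitz in $\alpha$. The moment bounds also give $\|z^\circ\|_4+\|w\|_4\le C\sqrt d$.

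**Conditioning.** For any estimator $\hat\alpha(z)$, multiplication by $f(\hat\alpha)$ commutes with $\Pi$. For Lipschitz $f$, Hölder's inequality therefore gives
$$
\|\Pi(f(\alpha)U)-f(\alpha)\Pi U\|_2\le2\operatorname{Lip}(f)\,\omega\,\|U\|_4 .
$$
Also $z^\circ=z-(1-\alpha)\bar x$, so $\|\Pi z^\circ-z^\circ\|_2\le\omega|\bar x|$. Hence
$$
\Pi x^\circ=f_1z^\circ+\alpha\Pi w+O_{L^2}(\omega\sqrt d),
$$
$$
\Pi V=f_2z^\circ-(1-(1+h)\alpha)\Pi w+O_{L^2}(\omega\sqrt d).
$$
The cross terms in their inner product are small. Indeed, for bounded Lipschitz $f$, (10) gives
$$
\langle f(\alpha)z^\circ,\Pi w\rangle=\langle\Pi(f(\alpha)z^\circ),w\rangle=\langle f(\alpha)z^\circ,w\rangle+O(\omega d)=O(\omega d).
$$
Consequently,
$$
\frac1d\langle\Pi V,\Pi x^\circ\rangle=\mathbb E[f_1f_2s^2]-N+O(\omega)=\kappa(A+hB)-N+O(\omega).
$$
Substituting into (9) proves (4). ∎

### B.5 The Scalar Equation and Proof of Theorem 3

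> **Lemma 2.** Let $\lambda<1$ and $(\rho,\lambda)\ne(0,0)$. Then $G(\cdot,0)$ is strictly decreasing and has a unique zero $\kappa_\star>0$. This zero satisfies $\kappa_-\le\kappa_\star<1$. At $(1,0)$ it is given by (5).

*Proof.* As $\kappa$ increases, $A$ strictly decreases and $B$ increases. The function $h$ is nonincreasing, and it is strictly decreasing if $\lambda>0$. This gives strict monotonicity. As $\kappa\downarrow0$ we have $A\to\infty$, and $h\to\infty$ if $\lambda>0$. Since $B\le1$, it follows that $G\to\infty$.

At $\kappa=1$ we have $s^2>1/2$ almost surely. Thus
$$
A<2\mathbb E[\alpha(1-\alpha)]=a\big(1-\tfrac23a\big),\qquad B\ge1-2\mathbb E\alpha^2\ge1-\tfrac23a .
$$
So $G(1,0)\le-a+A/B<0$. At the zero of $G(\cdot,0)$ we have $h\le0$, which is equivalent to $\kappa_\star\ge\kappa_-$.

At $(1,0)$ the equation is $A=B$. Integration by parts gives
$$
A-B=\int_0^1(1-\alpha)\frac{\partial_\alpha s}{s}\,d\alpha
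=\int_0^1\log\big|1+\alpha(\zeta-1)\big|\,d\alpha,\qquad \zeta=\frac{i}{\sqrt\kappa}.
$$
The last integral equals
$$
\operatorname{Re}\frac{\zeta\log\zeta}{\zeta-1}-1=\frac{\pi\sqrt\kappa-\log\kappa}{2(1+\kappa)}-1 .\qquad∎
$$

*Proof of Theorem 3.*

**The mean.** We have $\mathbb Eu=\mathbb EW=\mathbb Eb(y-x)$. By (8),
$$
|\mathbb Eu+\bar x/D_1|\le2\sqrt L/D_1 .
$$
A balanced law therefore has $|\bar x|\le2\sqrt L$. Along a training path, $|\bar x_t|$ decreases whenever it exceeds $2\sqrt L$. In both parts of the theorem, $\delta=O(d^{-1/2})$.

**Above the ceiling.** Let $\kappa\ge\kappa_\star+\varepsilon$. For large $d$, Lemma 2 gives $h\le G(\kappa,\delta)\le-c$. Then $N\ge0$, and (4) yields
$$
\Gamma\le-c+C(\omega+d^{-1/2}).\tag{11}
$$

**Below the floor.** Let $\kappa\le\kappa_--\varepsilon$. Then $h\ge c$, and Jensen's inequality gives
$$
N\le d^{-1}\,\mathbb E\big[\alpha(1-\alpha)\,\Pi(|w|^2)\big].
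$$
Replace $\alpha$ by $\hat\alpha(z)$ in the weight, remove the conditioning, and change the weight back. This costs $O(\omega)$, so (10) gives $N\le\kappa A+O(\omega)$. The right side of (4) is then at least $\kappa(1-\rho+\rho B)h-O(\omega+d^{-1/2})$. Hence
$$
\Gamma\ge c-C(\omega+d^{-1/2}).\tag{12}
$$

**Part (i).** If $d^{1/6}J_n$ exceeds a sufficiently large constant, Proposition 1 makes $\omega$ so small that (11) and (12) are each incompatible with $\Gamma=0$.

If $\lambda\ge3/4$ and $\kappa\ge\kappa_\star\ge\kappa_-$, then
$$
\frac\kappa{1+\kappa}\ge\frac{\lambda^2}2\ge1-\lambda .
$$
So $\omega\le Cd^{-1/4}$, and (11) excludes $\kappa\ge\kappa_\star+\varepsilon$ whatever the value of $J_n$.

**Part (ii).** If $\lambda\ge3/4$, the same argument gives $\Gamma\le-c$ whenever $\kappa\ge\kappa_\star+\varepsilon$. Under the other hypothesis, $J_n\ge\varepsilon^2/2$ for $\kappa\le1-\varepsilon/2$. Thus $\Gamma\le-c$ for $\kappa\in[\kappa_\star+\varepsilon,1-\varepsilon/2]$, and the path cannot leave this interval through its upper end. In both cases, integrating (2) proves the bound. ∎

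### B.6 Proof of Theorem 4

**Part (i).** Let $P_{\kappa,H}$ be the law of $\sqrt\kappa\,\xi+He$, where $\xi\sim Q$, $\kappa\in[\kappa_\star/2,2]$ and $H\in(0,1]$. The Poincaré constant of $Q$ is at most $d/(d-2)$. For $d\ge4$, these pairs are therefore admissible with $L=\max(4,2/\kappa_\star)$. Since $z\cdot e=(1-\alpha)H$, we have $\omega=0$.

The query determines $\alpha$ and $z^\circ$, and through $|z^\circ|$ it determines $x^\circ\cdot y$. The conditional law of $(x^\circ,y)$ is invariant under the orthogonal maps of $e^\perp$ that fix $z^\circ$. Hence
$$
\Pi x^\circ=\frac{x^\circ\cdot z^\circ}{|z^\circ|^2}z^\circ,\qquad\Pi w=\frac{w\cdot z^\circ}{|z^\circ|^2}z^\circ.\tag{13}
$$
Let $\vartheta$ be the angle between $x^\circ$ and $y$. Then
$$
w\cdot z^\circ=\frac{\alpha^2-(1-\alpha)^2\kappa}{s^2}\,x^\circ\cdot y,\qquad|z^\circ|^2\ge ds^2(1-|\cos\vartheta|).
$$
These give $|\Pi w|^2\le Cd\cos^2\vartheta$ when $|\cos\vartheta|\le1/2$. Otherwise the same bound follows from $|w|^2\le Cd$. Since $\mathbb E\cos^2\vartheta=1/(d-1)$, we obtain $N=O(1/d)$. For large $d$, Theorem 2 now gives
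$$
\Gamma\le-c\quad\text{if }\kappa\ge\kappa_\star+\varepsilon,\qquad
\Gamma\ge c\quad\text{if }\kappa\le\kappa_\star-\varepsilon.\tag{14}
$$

By symmetry, $u(x)=u_1x^\circ+u_2e$ for scalars $u_1,u_2$ depending only on $(\kappa,H)$. Thus $P_{\kappa_t,H_t}$ solves the population flow whenever
$$
\dot\kappa=2\Gamma/\sqrt d,\qquad\dot H=-H\,\mathbb E|y-x|^{-1}.
$$
For $H>0$ the right sides are continuous, by (13) and dominated convergence. Peano's theorem gives a solution starting from $(1,H_0)$.

We have $|y-x|\ge\sqrt d\sin\vartheta$, and $\mathbb E[1/\sin\vartheta]<\infty$ for $d\ge4$. So $H_t$ decreases but does not reach zero in finite time. By (14), $\kappa_t$ stays in $[\kappa_\star-\varepsilon,1]$. The solution is therefore global. It enters $[\kappa_\star-\varepsilon,\kappa_\star+\varepsilon]$ by time $C\sqrt d$ and remains there.

**Part (ii).** Let $q_0$ be the standard Gaussian density. Choose an even $\chi\in C_c^\infty(\mathbb R)$ with $|\chi|\le1$ and
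$$
\int\chi q_0=\int t^2\chi q_0=0,\qquad\int t^4\chi q_0\ne0 .
$$
For $0<\eta\le1/2$, put $q=(1+\eta\chi)q_0$. This density has all the listed properties. Let $P$ be the law of $\sqrt\kappa\,\xi$, with $\xi\sim Q$ and $|\kappa-\kappa_\star|\le\varepsilon$. The pair is admissible with $L$ independent of $\eta$ and $d$. Also $J_4\ge\varepsilon|\operatorname{cum}_4(q)|$, so $\omega\to0$ as $d\to\infty$ for fixed $\eta$.

Fix $\alpha$. When $\eta=0$, the coordinates $w_1$ and $z_1$ are independent, and the least mean squared error in predicting $w_1$ from $z_1$ is $\kappa/s^2$. For $\eta>0$, the density of $(x_1,y_1)$ is at least $(1-\eta)^2$ times its Gaussian counterpart. The least error is therefore at least $(1-\eta)^2\kappa/s^2$, while $\mathbb Ew_1^2=\kappa/s^2$ is unchanged. Since the coordinates are independent given $\alpha$,
$$
\frac1d\|\Pi w\|_2^2\le\mathbb E\big(\mathbb E[w_1\mid z_1,\alpha]\big)^2\le2\eta(1+\kappa).
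$$
Thus $|N|\le C\eta$. Choose $\eta$ small, and then $d$ large. By (4), $\Gamma$ is positive at $\kappa_\star-\varepsilon$ and negative at $\kappa_\star+\varepsilon$.

For fixed $d$, the function $\Gamma$ is continuous in $\kappa$. Indeed, if $\kappa_j\to\kappa$, the densities of $(x,x',y,\alpha)$ converge in $L^1$ with weight $1+|x|$, by Scheffé's lemma. The query laws $\mu_j$ and the vector measures $m_j\mu_j$ then converge in total variation. Since $|m_j|\le2$, we get $m_j\to m$ in $L^2(\mu)$, and $\Gamma$ converges.

So $\Gamma=0$ at some intermediate $\kappa$. Invariance under signed permutations of the coordinates gives $\mathbb Eu=0$ and makes $\mathbb E[u\,\xi^\top]$ a multiple of the identity. Its trace is $\sqrt{d/\kappa}\,\Gamma=0$. The mean updates of both $\bar x$ and $M$ therefore vanish. ∎
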